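\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lev}{\mathrm{lev}}

\begin{document}
\title{The Price of Collusion-Proofness against Equal-Value Cartels in Diffusion Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Collusion-Proofness in Diffusion Auctions}
\institute{}
\maketitle

\begin{abstract}
Buyers in a diffusion auction both bid and invite their neighbors, so a cartel can lower its bids and also keep its rivals out. Zhang et al.\ call a mechanism collusion-proof if no connected group of buyers with a common valuation can raise its total expected utility, and they give such a mechanism for one item. We determine, up to constant factors, how much welfare this property costs. We consider $m$ identical items, unit-demand buyers with valuations in $[0,1]$, and all randomized mechanisms that are individually rational, weakly budget balanced and collusion-proof. An additive loss of $\delta\in(0,1/4]$ per item is allowed. If the seller does not know who the buyers are, the best worst-case approximation ratio is $\Theta(m\log(1/\delta))$. Thus discarding all items but one is optimal up to a constant, and no purely multiplicative guarantee exists. If the seller knows the set of buyers, the best worst-case ratio is $\Theta(\sqrt{\log(1/\delta)})$ for every $m$. We attain it with the Probabilistic Ladder Mechanism (PLM), in which the probability of a sale rises with the highest bid. For one item, PLM is optimal up to a constant on every sufficiently large 2-connected network. On these networks, lotteries over deterministic mechanisms with the same three properties are almost quadratically worse as $\delta\to0$.
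\keywords{Diffusion Auction \and Mechanism Design \and Collusion-proofness \and Approximate Efficiency \and Lower Bounds}
\end{abstract}

\section{Introduction}

A seller who knows only a few buyers can reach more of them by asking each participant to invite her neighbors. This is the diffusion auction of Li et al.~\cite{idm}. A mechanism for it should be individually rational (IR), weakly budget balanced (WBB) and incentive compatible (IC), where IC covers invitations as well as bids. It should also place the items with buyers who value them highly.

The ties that carry invitations also allow buyers to collude. Zhang, Li, Cao, Huang and Wang~\cite{pdm} model a cartel as a connected group, of any size, whose members share one valuation and maximize their total utility. A mechanism is \emph{collusion-proof} (CP) if no such cartel gains by misreporting. The second-price auction already fails this test: two members who bid honestly set each other's price.

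The same paper measures welfare by $(\epsilon,\delta)$-efficiency, which asks that $\epsilon$ times the expected welfare, plus $\delta$, be at least the optimum. A variant of its Probabilistic Diffusion Mechanism (PDM) sells one item, is CP, and has $\epsilon=1/(2\delta)$. Its multi-unit mechanisms come with no guarantee against cartels. It also leaves open whether the additive term can be removed. To our knowledge, no lower bound on $\epsilon$ was known for randomized CP mechanisms. We therefore study the following question.
\begin{center}
\em How much welfare must a seller give up to make collusion useless?
\end{center}

The answer depends on whether exclusion can be detected. In an \emph{open market}, the model of~\cite{pdm}, the welfare guarantee must hold for whichever buyers turn up. In a \emph{closed market} the seller knows the set of buyers, although she may need invitations to reach them. A conventional auction with a known set of bidders is a closed market.

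\subsection{Related Work}

Li, Hao and Zhao~\cite{ic} proved that an IR, IC and WBB diffusion auction cannot be exactly efficient. Chen et al.~\cite{sybil} designed Sybil-proof (SP) mechanisms and showed that deterministic ones have poor worst-case welfare. The referral auction of Jeong and Lee~\cite{gpr} resists some forms of collusion but is not IC. For several items, MUDAN~\cite{mudan} is IC and has a guarantee relative to the buyers it explores. The mechanism MUPDM~\cite{pdm} has ratio $O(1/\delta)$ with additive loss $m\delta$ when the seller has at least $m$ neighbors.

In conventional auctions, cartels with side payments and \emph{different} valuations leave the designer very little room. Schummer~\cite{schummer} and Goldberg and Hartline~\cite{gh05} showed that resisting them essentially forces posted prices. Ways around this include Bayesian implementation~\cite{chekim}, letting cartels declare themselves~\cite{chenmicali}, and using side information about who colludes~\cite{kudva}. Ferreira, Gafni and Resnick~\cite{fgr} require the collusion itself to be IC and IR, and again arrive at posted prices for a single bidder. A square root of a logarithm also appears in their work, but it concerns the conflict between welfare and revenue under a prior. Our results show that against equal-value cartels one can do much better than posted prices.

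We borrow several tools. Selling winning probability in slices of increasing price is the idea behind PDM, and splitting the buyers at random among the items comes from MUPDM~\cite{pdm}. Randomly shifted geometric grids are used in~\cite{gh03}. Replacing a provisional winner only by a much higher bidder is familiar from auctions with cancellations~\cite{bhk,cfmp}. Zhang, Zheng and Zhao~\cite{optimal} withhold the item unless enough buyers are reached. The log-uniform posted price is standard in robust pricing~\cite{bs}. Our lower bounds use the usual single-parameter payment inequalities~\cite{myerson}, and one of them uses many identical bidders, as Pan et al.~\cite{pan} do for Sybil-proofness.

\subsection{Our contributions}

Table~\ref{tab:results} lists the results. The lower bounds allow randomization, rewards to any buyer, and discrimination by name.

\begin{table}[t]
\centering
\caption{The ratio $\epsilon$ of IR, WBB and CP mechanisms with additive loss $\delta\in(0,1/4]$ per item. Here $n$ is the number of buyers. The closed-market lower bounds hold on every 2-connected network for one item, and on the complete network with $n\ge2m$ for $m$ items.}
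\label{tab:results}
\begin{tabular}{l@{\quad}c@{\quad}l@{\quad}l}
\toprule
\textbf{Market} & \textbf{In~\cite{pdm}} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Open, one item & $1/(2\delta)$ & $\ln(1/\delta)$ (Prop.~\ref{prop:post}) & same order (Thm.~\ref{thm:open})\\
Open, $m$ items & -- & $m\ln(1/\delta)$ (Prop.~\ref{prop:post}) & same order (Thm.~\ref{thm:open})\\
Closed, one item & $1/(2\delta)$ & $O(\min\{n,\sqrt{\log(1/\delta)}\})$ (Sect.~\ref{sec:eff}) & same order (Thm.~\ref{thm:closed})\\
Closed, $m$ items & -- & $O(\min\{n/m,\sqrt{\log(1/\delta)}\})$ (Thm.~\ref{thm:multi}) & same order (Thm.~\ref{thm:multi})\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}[label=\arabic*)]
\item For closed markets we design the Probabilistic Ladder Mechanism (PLM). It is IR, WBB and CP, and its ratio is $O(\sqrt{\log(1/\delta)})$. The same order is achievable for any number of items.

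\item We prove a matching lower bound. For one item and $\delta=0$, no IR, WBB and CP mechanism on a 2-connected network has a better ratio than a free uniform lottery. We also show that, on large networks of this kind, lotteries over deterministic mechanisms with these properties have ratio $\Omega(\log(1/\delta)/\log\log(1/\delta))$.

\item For open markets we prove that the optimal ratio is $\Theta(m\log(1/\delta))$. The upper bound is a simple posted price, and the work lies in the lower bound. It rules out a CP counterpart of MUPDM. It also answers the question of~\cite{pdm} about $(\epsilon,0)$-efficiency negatively for CP mechanisms. We do not address that question for mechanisms that are only IC.
\end{enumerate}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:single} presents the single-item mechanisms and the closed-market lower bounds. Section~\ref{sec:multi} treats any number of items and contains the open-market lower bound. Section~\ref{sec:conc} lists open problems.

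\section{Preliminaries}\label{sec:pre}

A seller $s$ has $m\ge1$ identical items. Buyers are named by positive integers. A \emph{network} consists of a finite set $N$ of $n$ buyers, the seller's neighbors $r_s\subseteq N$, and a neighbor set $r_i\subseteq N$ for each buyer $i$, such that every buyer can be reached from $s$. It is \emph{mutual} if $j\in r_i$ implies $i\in r_j$. A nonempty set of buyers is \emph{connected} if each member can reach every other member along a path inside the set. A network with $n\ge2$ is \emph{2-connected} if $N$ and all the sets $N\setminus\{i\}$ are connected.

Buyer $i$ wants one item and values it at $v_i\in[0,1]$. If invited, she reports a bid $v'_i\in[0,1]$ and a set $r'_i\subseteq r_i$ of buyers whom she invites. The \emph{participants} are the buyers reached from $s$ through invitations. A \emph{profile} $\boldsymbol t'$ consists of $r_s$ and the reports of the participants.

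\begin{definition}
A mechanism assigns to each profile a winning probability $\pi_i\in[0,1]$ and an expected payment $p_i\in\mathbb R$ for every buyer $i$, such that $\sum_i\pi_i\le m$ and $\pi_i=p_i=0$ for non-participants. It is deterministic if every $\pi_i$ is always $0$ or $1$.
\end{definition}

Buyers are risk neutral, so buyer $i$ has utility $v_i\pi_i-p_i$. For a set $C$ we write $\pi_C=\sum_{i\in C}\pi_i$ and $p_C=\sum_{i\in C}p_i$. If all members of $C$ have valuation $z$, their total utility is
\[
U_C(z;\boldsymbol t')=z\,\pi_C(\boldsymbol t')-p_C(\boldsymbol t').
\]

\paragraph{Properties of mechanisms.} We use the following notions from~\cite{pdm}.
\begin{itemize}
\item \textbf{Individual rationality.} At every profile, $p_i\le v'_i\pi_i$ for every participant $i$.
\item \textbf{Weak budget balance.} At every profile, $\sum_i p_i\ge0$.
\item \textbf{Collusion-proofness.} A \emph{cartel} is a connected set $C$ whose members have the same valuation $z$. For every cartel and all reports of the other buyers, truthful reporting maximizes $U_C(z;\cdot)$. In a deviation, each member $i$ may choose any bid and invite any subset of $r_i\cup C$, or stay away.
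\item \textbf{Incentive compatibility.} This is CP for cartels with one member.
\item \textbf{Sybil-proofness.} No buyer gains by misreporting and adding identities with new names. These identities can be invited only by her or by one another, they can invite her neighbors, and she collects their utilities.
\end{itemize}

Let $W=\sum_i v_i\pi_i$ be the expected welfare under truthful reports. Let $\OPT$ be the sum of the $\min\{m,n\}$ highest valuations.

\begin{definition}
A mechanism is $(\epsilon,m\delta)$-efficient on a network if $\epsilon W+m\delta\ge\OPT$ for all valuations. We call $\epsilon$ its ratio.
\end{definition}

In an \emph{open market}, one mechanism must have the required properties on all networks. In a \emph{closed market}, the mechanism may depend on $N$ and must have them on the networks with buyer set $N$.

For $0<\delta\le1/4$ we put
\[
J=\lfloor\log_2(1/\delta)\rfloor-1,\qquad\text{so that}\qquad 2^{-J}\ge2\delta\quad\text{and}\quad J\ge\tfrac13\log_2(1/\delta).
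\]

\section{Mechanism Design and Property Analysis}\label{sec:single}

This section is about selling one item. We define PLM for closed markets, establish its properties, and show that its ratio has the optimal order. We then give a mechanism for open markets.

\subsection{Probabilistic Ladder Mechanism}

Competition hurts a cartel because a losing member's bid raises the price paid by the winning member. In PLM a higher bid raises the price, but it also raises the probability that the item is sold. The two effects are matched so that a cartel wants the highest bid to be exactly as high as its own valuation.

A \emph{ladder} is a sequence of prices $0<q_0<\dots<q_k\le1<q_{k+1}$ with $k\ge1$. The \emph{level} $\lev(z)$ of a bid $z$ is the largest $j$ with $q_j\le z$, or $-1$ if $z<q_0$. For $0\le a\le j\le k$ define
\[
x_j=\frac{k+j}{2k},\qquad c(a,j)=\frac1{x_j}\Big(x_aq_a+\frac1{2k}\sum_{l=a+1}^{j}q_l\Big).
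\]

\begin{definition}[Probabilistic Ladder Mechanism]\label{def:plm}
Given a ladder, PLM proceeds in three steps.
\begin{enumerate}[label=\arabic*)]
\item If the set of participants is not $N$, sell nothing and charge nothing.
\item Set $\ell=0$ and scan the buyers in the order of their names. A buyer $i$ with $v'_i\ge q_\ell$ becomes the leader, replacing any earlier leader. Her entry level is $a=\ell$, and $\ell$ is then reset to
\[
1+\max\{j: a\le j\le k,\ c(a,j)\le v'_i\}.
\]
\item Suppose the scan ends with a leader of entry level $a$, and the highest of all bids has level $j$. The leader receives the item with probability $x_j$, and pays $c(a,j)$ if she does. There are no other allocations or payments.
\end{enumerate}
\end{definition}

For a running example, take $k=1$, $q_0=0.1$ and $q_1=0.7$. Then $x_0=1/2$, $x_1=1$, $c(0,0)=0.1$, $c(0,1)=0.4$ and $c(1,1)=0.7$. With bids $(0.2,0.9)$, the first buyer cannot afford $c(0,1)$, so the second replaces her and buys at $0.7$. With bids $(0.9,0.9)$, the first buyer stays the leader and buys at $0.4$, which gives the pair a total utility of $0.5$. By bidding $(0.2,0)$ the pair could lower the price to $0.1$. The item would then be sold only half of the time, and their utility would fall to $0.4$.

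The price $c(a,j)$ is a weighted average of $q_a,\dots,q_j$, and $q_j$ has weight at least $1/(2k)$. Increasing $j$ adds a larger price to the average. Increasing $a$ moves weight from $q_a$ to $q_{a+1}$. Hence
\begin{equation}\label{eq:c}
c(a,j)\text{ is nondecreasing in }a\text{ and in }j,\qquad \max\Big\{q_a,\frac{q_j}{2k}\Big\}\le c(a,j)\le q_j .
\end{equation}
In particular $c(a,a)=q_a$, so the maximum in Step 2 exists.

\subsection{Individual Rationality and Collusion-proofness}

\begin{lemma}\label{lem:inv}
During the scan, $\ell$ never decreases and every bid already scanned is below $q_\ell$. In Step 3 we have $a\le j$, and $c(a,j)$ is at most the leader's bid. Consequently PLM is IR and WBB.
\end{lemma}

\begin{proof}
A buyer who does not become the leader bids less than $q_\ell$. If buyer $i$ becomes the leader with entry level $a$, her bid has a level $l\ge a$, and $c(a,l)\le q_l\le v'_i$. The new value of $\ell$ is therefore at least $l+1$, which proves the first statement. At the end of the scan it gives $a\le j\le\ell-1$. So $c(a,j)\le c(a,\ell-1)$, and the latter is at most the leader's bid by Step 2. All payments are nonnegative. \qed
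\end{proof}

\begin{theorem}\label{thm:cp}
For every ladder, PLM is CP in a closed market. Moreover, no set of buyers with a common valuation, connected or not, can gain by changing its bids.
\end{theorem}

\begin{proof}
We begin with deviations in bids, when everyone participates. Let the members of $C$ have valuation $z$, and let $i$ be the first of them in the scan. Let $a$ be the value of $\ell$ when the scan reaches $i$. It does not depend on the bids of $C$. If $a=k+1$, no member can win, so assume $a\le k$. Let $j_0$ be the highest level of a bid outside $C$, with $j_0=-1$ if $C=N$. Define
\[
F(j)=x_j\,(z-c(a,j))\qquad\text{for }\max\{a,j_0\}\le j\le k .
\]
Suppose that, under some bids of $C$, the final leader is a member. Her entry level $a'$ is at least $a$, and the highest bid has a level $j\ge\max\{a',j_0\}$. By~\eqref{eq:c}, the utility of $C$ is $x_j(z-c(a',j))\le F(j)$. Since
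\[
F(j)-F(j-1)=\frac{z-q_j}{2k},
\]
the function $F$ is maximized at $j^*=\max\{a,j_0,\lev(z)\}$. So no bids give $C$ more than $\max\{0,F(j^*)\}$.

Truthful bids give at least $0$ by IR. Suppose that $F(j^*)>0$, so that $z>c(a,j^*)\ge q_a$. Under truthful bids, $i$ becomes the leader and $\ell$ rises to at least $j^*+1$. As $\lev(z)\ge a$, the highest of all bids has level exactly $j^*$. Hence nobody replaces $i$, and $C$ obtains $F(j^*)$.

Now let $C$ be connected and allow arbitrary deviations. If no member is reached under truthful reports, then $C$ has no influence. Otherwise truthful reports reach all members and all their neighbors, so no deviation reaches an additional buyer. A deviation thus either leads to no sale, which gives utility $0$, or has the same effect as a change of bids with everyone participating. \qed
\end{proof}

PLM is also SP, because a new name cancels the sale. In a conventional auction, where $r_s=N$, the proof of CP does not need Step 1, as an absent buyer can be treated as bidding $0$.

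\subsection{Approximate Efficiency}\label{sec:eff}

We now choose the ladder at random. For $\delta\in(0,1)$ let
\[
k=\max\big\{5,\big\lceil\sqrt{\ln(1/\delta)}\,\big\rceil\big\},\qquad R=e^k,\qquad q_j=R^{\,j+\theta-k-1},
\]
where $\theta$ is uniform on $(0,1]$. Then $q_0\le e^{-k^2}\le\delta$ and $q_k\le1<q_{k+1}$. IR, WBB and CP hold for each $\theta$, and hence in expectation.

\begin{theorem}\label{thm:eff}
With this random ladder, PLM is $(10k,\delta)$-efficient in a closed market.
\end{theorem}

\begin{proof}
Let $v$ be the highest valuation. We may assume $v\ge\delta$, and we show that then
\begin{equation}\label{eq:mult}
W\ge\frac v{10k}.
\end{equation}
Let $j=\lev(v)$ and $q=q_j$. The variable $\ln(v/q)$ is uniform on $[0,k)$, so $q$ has density $1/(kq)$ on $(v/R,v]$. For $0<z\le v$, let $f(z)$ be the bid of the first buyer in the scan who bids at least $z$. The function $f$ is nondecreasing, satisfies $f(z)\ge z$, and does not depend on $\theta$.

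There is a final leader because $v\ge q_0$. Let $w$ be her bid and $a$ her entry level. By Lemma~\ref{lem:inv}, all earlier bids are below $q_a$. If $a=j$, she is the first buyer to bid at least $q$. If $a<j$, all earlier bids are below $q/R$, while $w\ge c(a,j)\ge q/(2k)\ge q/R$. Thus one of the following holds:
\[
\text{(i)}\ \ w=f(q);\qquad\qquad\text{(ii)}\ \ w=f(q/R)\ \text{ and }\ w\ge q/(2k).
\]
Put $y=f(v/R)$. We bound $\E[w]$ in two ways, one useful when $y$ is small and one when it is large.

If $q>2ky$, then (ii) is impossible, because $f(q/R)\le y<q/(2k)$. So $w\ge q$. Since $2ky\ge v/R$, integrating against the density of $q$ gives
\[
\E[w]\ge\frac{v-2ky}{k}.
\]
This is trivially true as well when $2ky>v$.

If $q\ge2kv/R$, then $w\ge y$. In case (i) this follows from monotonicity of $f$. In case (ii) the leader bids at least $v/R$ and all earlier bids are below $q/R\le v/R$, so $w=y$. The event $q\ge2kv/R$ has probability $1-\ln(2k)/k$, which is at least $1/2$ for $k\ge5$. Hence $\E[w]\ge y/2$.

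Combining the two bounds with weights $1/5$ and $4/5$ gives $\E[w]\ge v/(5k)$. The leader receives the item with probability at least $1/2$, and~\eqref{eq:mult} follows. \qed
\end{proof}

When $n$ is small, the seller can keep Step 1 and give the item to a uniformly random buyer for free. This lottery is IR, WBB, CP and $(n,0)$-efficient. The better of the two mechanisms has ratio $\min\{n,10k\}$.

\subsection{Optimality in Closed Markets}

The next theorem holds even if the seller knows the whole network. Its proof uses only profiles in which everybody invites all her neighbors. We first record what CP implies when a cartel is viewed as a single buyer.

\begin{lemma}\label{lem:pay}
Let $X:[0,1]\to[0,1]$ and $P:[0,1]\to\mathbb R$ satisfy $P(0)\le0$ and $zX(z)-P(z)\ge zX(y)-P(y)$ for all $y,z$. Then $X$ and $P$ are nondecreasing, and for $y\le z$,
\begin{equation}\label{eq:sandwich}
y\,(X(z)-X(y))\le P(z)-P(y)\le z\,(X(z)-X(y)).
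\end{equation}
Moreover, if $\rho\ge2$ and $V=\{\rho^{-1},\dots,\rho^{-L}\}$, then $\sum_{v\in V}P(v)/v\le2$.
\end{lemma}

\begin{proof}
The two sides of~\eqref{eq:sandwich} are the hypothesis for the valuations $y$ and $z$, and they imply monotonicity. List $V$ as $z_1<\dots<z_L$. Put $z_0=0$ and $\Delta_l=X(z_l)-X(z_{l-1})$. Then
\begin{equation}\label{eq:paysum}
P(z_j)\le\sum_{l\le j}z_l\Delta_l .
\end{equation}
Therefore $\sum_jP(z_j)/z_j\le\sum_l\Delta_l\sum_{j\ge l}\rho^{\,l-j}\le2$. \qed
\end{proof}

\begin{theorem}\label{thm:closed}
Let $m=1$. Fix a network in which $N$ is connected, and suppose that $N\setminus\{i\}$ is connected for $\lambda\ge1$ of the buyers $i$. Let a mechanism be IR, WBB, CP and $(\epsilon,\delta)$-efficient on this network. If $0<\delta\le1/4$, then
\[
\epsilon\ge\tfrac1{36}\min\{\lambda,\sqrt J\}.
\]
If $\delta=0$, then $\epsilon\ge\lambda$. For a 2-connected network, $\lambda=n$.
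\end{theorem}

Intuitively, a cartel pays very little at most scales. If all buyers but one lower their common bid, they have little money to save, so they can lose little probability. This leaves little probability for the one high bidder.

\begin{proof}
Fix $\rho\ge2$, an integer $L\ge1$ and $\tau\in(0,1]$, and let $V$ be as in Lemma~\ref{lem:pay}. Take a buyer $i$ for whom $C=N\setminus\{i\}$ is connected. Write $[y,z]$ for the profile in which the members of $C$ bid $y$ and $i$ bids $z$. By CP and IR, Lemma~\ref{lem:pay} applies to the total probability and payment of each of $N$, $C$ and $\{i\}$, as functions of its common bid, when the other bids are fixed. Define
\[
X(z)=\pi_N[z,z],\qquad S_i(z)=p_N[z,z]+p_C[z,0]+p_i[0,z].
\]
Three applications of the lemma give $\sum_{v\in V}S_i(v)/v\le6$.

Let $v\in V$ and $t=\tau v$, and put $\alpha=\pi_i[t,v]$ and $\beta=\pi_C[t,v]$. We first bound $\beta$ from below. Monotonicity of payments and WBB give
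\begin{align*}
p_C[t,v]&\ge p_C[0,v]\ge-p_i[0,v],\\
p_C[v,v]&=p_N[v,v]-p_i[v,v]\le p_N[v,v]-p_i[v,0]\le p_N[v,v]+p_C[v,0].
\end{align*}
So $p_C[v,v]-p_C[t,v]\le S_i(v)$. The left inequality of~\eqref{eq:sandwich} now yields
\begin{equation}\label{eq:beta}
\beta\ge X(v)-\pi_i[v,v]-\frac{S_i(v)}{\tau v}.
\end{equation}

Next we bound $\alpha$ from above. The cartel $N$ with valuation $\rho v\le1$ could report $[t,v]$. By IR it would obtain at least $(\rho v-v)\alpha+(\rho v-t)\beta$. By WBB its truthful utility is at most $\rho vX(\rho v)$. Hence
\begin{equation}\label{eq:alpha}
(\rho-1)\alpha\le\rho\,(X(\rho v)-\beta)+\tau .
\end{equation}

When the true valuations are $[t,v]$, we have $\OPT=v$ and $W/v=\alpha+\tau\beta\le\alpha+\tau$. By~\eqref{eq:beta} and~\eqref{eq:alpha},
\[
\frac Wv\le\frac{\rho}{\rho-1}\Big(X(\rho v)-X(v)+\pi_i[v,v]+\frac{S_i(v)}{\tau v}+\tau\Big).
\]
Average this over $v\in V$ and the $\lambda$ choices of $i$. The differences $X(\rho v)-X(v)$ telescope, and $\sum_i\pi_i[v,v]\le1$. The average of the bracket is thus at most $1/L+1/\lambda+6/(\tau L)+\tau$. On the other hand, efficiency requires $\epsilon W/v\ge1-\delta\rho^L$ at each of these profiles. Choosing $\tau=1/\sqrt L$, we obtain
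\[
\epsilon\cdot\frac{\rho}{\rho-1}\Big(\frac1\lambda+\frac8{\sqrt L}\Big)\ge1-\delta\rho^L .
\]
For $\delta>0$, take $\rho=2$ and $L=J$, so that the right side is at least $1/2$. For $\delta=0$, let $L$ and $\rho$ tend to infinity. \qed
\end{proof}

The ladder of PLM may be announced in advance, but the coin in Step 3 may not. Some randomness of the second kind is necessary.

\begin{proposition}\label{prop:det}
In the setting of Theorem~\ref{thm:closed}, let $0<\delta\le1/8$. Suppose that the mechanism is a probability distribution over deterministic mechanisms, each of which is IR, WBB and CP. Then
\[
\frac1{2\epsilon}\le\frac1\lambda+\frac{5+3\log_2(3J)}{J}.
\]
\end{proposition}

\begin{proof}
Use the notation of the previous proof with $\rho=2$, $L=J\ge2$ and $\tau=1/J$. Fix one of the deterministic mechanisms. Call a pair $(i,v)$ \emph{exceptional} if $X(2v)\ne X(v)$, or $\pi_i[v,v]=1$, or $S_i(v)\ge\tau v$.

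The first condition holds for at most one $v$. For each $v$, the second holds for at most one $i$. The third requires one of the three payments in $S_i(v)$ to be at least $\tau v/3$. In~\eqref{eq:paysum} at most one $\Delta_l$ is now nonzero, so each payment is this large for at most $1+\log_2(3J)$ values of $v$. The fraction of exceptional pairs is therefore at most $1/\lambda+(4+3\log_2(3J))/J$.

For any other pair, \eqref{eq:beta} gives $\beta>X(v)-1$, so $\beta\ge X(v)=X(2v)$ by integrality. Then~\eqref{eq:alpha} gives $\alpha\le\tau<1$, so $\alpha=0$ and $W/v\le1/J$. Since always $W/v\le1$, the average of $W/v$ over all pairs is at most the right side of the claim. The same holds for the distribution, by linearity. Efficiency requires this average to be at least $1/(2\epsilon)$. \qed
\end{proof}

\subsection{A Posted Price for Open Markets}

Step 1 of PLM is not available in an open market. There we use the following mechanism. Draw a price $q$ with density $1/(q\ln(1/\delta))$ on $[\delta,1]$. Order the participants by their distance from $s$ in the reported network, breaking ties by name. Sell one item at price $q$ to the first participant who bids at least $q$.

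\begin{proposition}\label{prop:post}
For $\delta\in(0,1)$, this mechanism is IR, WBB, CP and SP in an open market. If $v$ is the highest valuation, its expected revenue is $\max\{0,v-\delta\}/\ln(1/\delta)$. For a seller with $m$ items who offers only one, it is $(m\ln(1/\delta),m\delta)$-efficient.
\end{proposition}

\begin{proof}
IR and WBB are immediate. The item is sold exactly when $q\le v$, which gives the revenue. Welfare is at least revenue and $\OPT\le mv$, which gives efficiency.

Fix $q$, a cartel with valuation $z$, and the other reports. Allow the cartel to create new identities as well. It has no influence unless some member is reached. Let $i$ be the first member in the order under truthful reports, and let $d$ be her distance from $s$. Every path from $s$ that uses an invitation of a member or a new identity is longer than $d$. So the buyers who precede $i$ still precede all members and new identities after any deviation. If one of these buyers bids at least $q$, or if $z<q$, the cartel cannot obtain positive utility. Otherwise truthful reports give it $z-q$, which is the most it can obtain. \qed
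\end{proof}

Unlike PDM, this mechanism may leave the item unsold and pays no reward for invitations. Theorem~\ref{thm:open} below shows that its ratio has the optimal order for every $m\ge1$, even among mechanisms that do pay rewards.

\section{Mechanisms and Limits for Multi-Unit Diffusion Auctions}\label{sec:multi}

With several items, the two kinds of market differ much more. In a closed market the ratio does not grow with $m$. In an open market it must grow linearly.

\subsection{Multi-Unit PLM}

\begin{definition}[Multi-Unit PLM]
If the set of participants is not $N$, sell nothing. Otherwise assign each buyer independently and uniformly to one of $m$ groups. In each group, sell one item by Steps 2 and 3 of PLM with the random ladder of Section~\ref{sec:eff}.
\end{definition}

\begin{theorem}\label{thm:multi}
Consider a closed market with $m$ items, and let $0<\delta\le1/4$.
\begin{enumerate}[label=\arabic*)]
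\item Multi-Unit PLM is IR, WBB, CP and $(10ek,m\delta)$-efficient. If $n\ge m$, a free lottery has the same three properties and is $(n/m,0)$-efficient.
\item On the complete network with $n\ge2m$ buyers, every IR, WBB, CP and $(\epsilon,m\delta)$-efficient mechanism has $\epsilon\ge\frac1{36}\min\{\lfloor n/m\rfloor,\sqrt J\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Fix the groups. IR and WBB hold in each of them. A cartel's utility is the sum of its utilities in the groups, and by the second statement of Theorem~\ref{thm:cp} truthful bids maximize each term. Invitations are handled as in the last paragraph of the proof of that theorem.

Rank the buyers by valuation. For $j\le m$, the $j$-th buyer shares her group with no higher-ranked buyer with probability $(1-1/m)^{j-1}\ge1/e$. Applying~\eqref{eq:mult} in each group shows that $10ekW$ is at least the sum of those top $m$ valuations that are at least $\delta$. This sum is at least $\OPT-m\delta$.

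The lottery gives the items to a uniformly random set of $m$ buyers, provided that the set of participants is $N$. Its welfare is $(m/n)\sum_iv_i\ge(m/n)\OPT$.

2) Form $\lfloor n/m\rfloor$ disjoint sets of $m$ buyers, and let any remaining buyers bid $0$. Treat each set $I$ as one buyer whose bid is submitted by all its members, with winning probability $\pi_I/m$ and payment $p_I/m$. The remaining buyers pay at most $0$ by IR. We obtain a single-item mechanism on a complete network that is IR, WBB, $(\epsilon,\delta)$-efficient and CP against changes of bids. The proof of Theorem~\ref{thm:closed} applies with $\lambda=\lfloor n/m\rfloor$. \qed
\end{proof}

\subsection{Selling behind a Gatekeeper}

In an open market, a natural mechanism sells all $m$ items at the random price of Proposition~\ref{prop:post}, to the first $m$ participants who accept it. It is IR, WBB and IC, because a buyer cannot affect who precedes her. The $j$-th item is sold whenever $q$ is at most the $j$-th highest valuation, so the mechanism is $(\ln(1/\delta),m\delta)$-efficient. However, it is not CP. Let $m=2$, let the seller know only buyer $1$, let buyer $1$ have mutual ties with buyers $2$ and $3$, and let all valuations be $1$. The cartel $\{1,3\}$ obtains both items by leaving buyer $2$ out.

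One could try to repair this by rewarding buyer $1$. The next lemma shows why that fails. A gatekeeper who can choose among many groups of partners must be given almost all the utility that any such group could obtain. She consumes only one item, so she must receive the rest as money, even when her valuation is $0$. Almost nothing is then left for the buyers behind her.

\begin{lemma}\label{lem:gate}
Let a mechanism for $m$ items be IR, WBB and CP on all mutual networks, and fix a name $g$. There are disjoint sets of other names, a finite nonempty set $A$ and an infinite set $\mathcal B$, with the following property. On every mutual network with $r_s=\{g\}$, $r_g=A$ and $N\subseteq\{g\}\cup A\cup\mathcal B$, at every truthful profile with $v_g=0$,
\[
\sum_{i\ne g}(\pi_i-p_i)\le2 .
\]
\end{lemma}

\begin{proof}
We use only names larger than $g$. A \emph{pair} $(A,B)$ consists of a finite nonempty set $A$ of even names and a finite set $B$ of odd names. Let $K(A,B)$ be the mutual network in which $r_s=\{g\}$, $r_g=A$, and $A\cup B$ is a clique. Let $\Psi(A,B)$ be the total utility of all its buyers when they have valuation $1$ and are truthful. By IR and WBB, $0\le\Psi(A,B)\le m$.

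Let $\psi_d$ be the supremum of $\Psi$ over the pairs whose names all exceed $d$. As $d$ grows, $\psi_d$ is nonincreasing and has a limit $\psi$. Fix $d\ge g$ with $\psi_d\le\psi+1/3$. Since $\psi_{d'}\ge\psi$ for every $d'$, we can choose $3m$ disjoint pairs $(A_l,B_l)$, with names above $d$, such that $\Psi(A_l,B_l)\ge\psi-1/3$. Let $A=\bigcup_lA_l$, and let $\mathcal B$ be the set of odd names above $d$.

Take any finite $B\subseteq\mathcal B$ that contains every $B_l$, and consider $K(A,B)$. Let $\boldsymbol t^z$ be the truthful profile in which $g$ has valuation $z$ and everyone else has valuation $1$. At $\boldsymbol t^1$ the utilities are nonnegative and sum to at most $m$. So for some $l$ the set $A_l\cup B_l$ has total utility at most $1/3$. The cartel $\{g\}\cup A_l\cup B_l$ can withhold all invitations to outsiders. The mechanism then sees the truthful profile of $K(A_l,B_l)$. By CP,
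\[
\pi_g(\boldsymbol t^1)-p_g(\boldsymbol t^1)\ge\Psi(A_l,B_l)-\tfrac13\ge\psi-\tfrac23 .
\]
With valuation $0$, buyer $g$ could still bid $1$. Since $\pi_g\le1$, it follows that
\[
-p_g(\boldsymbol t^0)\ge-p_g(\boldsymbol t^1)\ge\psi-\tfrac53 .
\]
The cartel of all buyers, with valuation $1$, could report $\boldsymbol t^0$. Therefore
\[
\psi+\tfrac13\ge\Psi(A,B)\ge-p_g(\boldsymbol t^0)+U_{A\cup B}(1;\boldsymbol t^0),
\]
and so $U_{A\cup B}(1;\boldsymbol t^0)\le2$.

Finally, take a network and a profile as in the statement, and choose $B$ so that it also contains $N\cap\mathcal B$. The cartel $A\cup B$ of $K(A,B)$, with valuation $1$, can produce that profile by deviating from $\boldsymbol t^0$. Its utility would be $\sum_{i\ne g}(\pi_i-p_i)$, which is at most $2$ by CP. \qed
\end{proof}

By IR, each term of the sum is at least $(1-v_i)\pi_i\ge0$. If no valuation exceeds $1/2$, the buyers behind $g$ therefore receive at most four items in expectation, however large $m$ is.

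\subsection{Optimality in Open Markets}

We now attach a path behind the gatekeeper. The utility allowed by Lemma~\ref{lem:gate} acts as a budget, and we show that every scale of valuations uses up a share of order $m/\epsilon$.

\begin{theorem}\label{thm:open}
Let $m\ge1$ and $0<\delta\le1/4$. If a mechanism is IR, WBB, CP and $(\epsilon,m\delta)$-efficient on all mutual networks, then
\[
\epsilon\ge\frac{mJ}{72}.
\]
In particular, no IR, WBB and CP mechanism is $(\epsilon,0)$-efficient in an open market for any finite $\epsilon$.
\end{theorem}

\begin{proof}
Take $g$, $A$ and $\mathcal B=\{b_1,b_2,\dots\}$ from Lemma~\ref{lem:gate}, and fix $b_0\in A$. We use the mutual networks in which $r_s=\{g\}$ and the only ties are those between $g$ and $A$ and those of a path $b_0,b_1,\dots,b_L$ with $L\ge1$. The buyers in $\{g\}\cup A$ always have valuation $0$. A truthful profile is then described by the \emph{word} of valuations of $b_1,\dots,b_L$. We write $hw$ for concatenation, $|w|$ for length, and $z^{(d)}$ for the word made of $d$ copies of $z$.

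For a word $h$ and a nonempty word $w$, let $U(z;h\mid w)$ be $U_C(z;\cdot)$ at the profile $hw$, where $C$ is the set of buyers in the positions of $w$. Define
\[
\Phi_h(z)=\sup_wU(z;h\mid w),\qquad\phi(h)=\Phi_h(1).
\]
By IR and Lemma~\ref{lem:gate}, $0\le\Phi_h(z)\le\phi(h)\le2$. IR also gives a bound on allocations:
\begin{equation}\label{eq:mass}
\text{if $z>0$ and no entry of $w$ exceeds $z/2$, then $\pi_C\le2\Phi_h(z)/z$ at the profile $hw$.}
\end{equation}
The proof has three steps.

\smallskip\noindent\textbf{(1) Appending a block lowers $\phi$.}
Consider $d\ge|w|$ consecutive buyers with valuation $z$ who come directly after $h$. They form a cartel. Whoever follows them, they can bid $w$ and stop the invitations after $|w|$ positions, which produces the profile $hw$. By CP, their truthful utility is at least $U(z;h\mid w)$. Taking $z=1$ with nobody following shows that
\begin{equation}\label{eq:lim}
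\lim_{T\to\infty}U(1;h\mid1^{(T)})=\phi(h)\qquad\text{for every word }h .
\end{equation}

Fix $h$ and $w$, and let $d=|w|$. In the profile $h\,y^{(d)}1^{(T)}$, let $X_T(y)$ and $P_T(y)$ be the total winning probability and payment of the middle block. Then
\[
\phi(h)\ge U(1;h\mid y^{(d)}1^{(T)})=X_T(y)-P_T(y)+U(1;hy^{(d)}\mid1^{(T)}).
\]
Together with IR and~\eqref{eq:lim}, this gives
\begin{equation}\label{eq:drop}
0\le\limsup_{T\to\infty}\big(X_T(y)-P_T(y)\big)\le\phi(h)-\phi(hy^{(d)}).
\end{equation}
CP for the block with valuation $0$ gives $P_T(z)\ge P_T(0)$, and IR gives $P_T(0)\le0$. Hence
\begin{align*}
U(z;h\mid w)\le zX_T(z)-P_T(z)&=z\big(X_T(z)-P_T(z)\big)-(1-z)P_T(z)\\
&\le z\big(X_T(z)-P_T(z)\big)+\big(X_T(0)-P_T(0)\big).
\end{align*}
Letting $T\to\infty$ and using~\eqref{eq:drop}, we obtain
\begin{equation}\label{eq:key}
U(z;h\mid w)\le z\big(\phi(h)-\phi(hz^{(d)})\big)+\big(\phi(h)-\phi(h0^{(d)})\big).
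\end{equation}

The last term accounts for rewards, and we remove it by padding with zeros. Fix $\eta>0$. Call $h$ \emph{settled} if $\phi(h)-\phi(h0^{(d)})\le\eta$ for all $d$. By~\eqref{eq:drop}, the nonnegative sequence $\phi(h0^{(d)})$ is nonincreasing in $d$. So every word becomes settled when enough zeros are appended, and appending them does not increase $\phi$.

For $0\le\ell\le J$ put
\[
z_\ell=2^{\ell-J},\qquad\mu_h(\ell)=\Phi_h(z_\ell)/z_\ell .
\]
Let $h$ be settled, and choose $w$ with $U(z_\ell;h\mid w)\ge\Phi_h(z_\ell)-\eta$. By~\eqref{eq:key}, the length $d=|w|$ satisfies
\begin{equation}\label{eq:gain}
\phi(h)-\phi(hz_\ell^{(d)})\ge\mu_h(\ell)-2^{J+1}\eta .
\end{equation}

\smallskip\noindent\textbf{(2) Building the path.}
Let $\gamma=m/(12\epsilon)$. Since $z_0\ge2\delta$, every profile in which $m$ buyers have a valuation $v\ge z_0$ satisfies
\begin{equation}\label{eq:need}
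W\ge\frac{m(v-\delta)}{\epsilon}\ge6\gamma v .
\end{equation}
Start with a settled word $h_0$ of zeros and with $\ell_1=1$. Perform the following round for $i=1,2,\dots$, as long as $\ell_i\le J$.
\begin{enumerate}[label=(\alph*)]
\item Let $\kappa_i$ be the largest integer $\kappa\in[0,J-\ell_i]$ with $\mu_{h_{i-1}}(\ell_i+\kappa)\ge\gamma2^{\kappa/2}$.
\item Append to $h_{i-1}$ a block of valuation $z_{\ell_i+\kappa_i}$, with the length given by~\eqref{eq:gain}. Call it block $i$. Then append zeros to obtain a settled word $h_i$.
\item Set $\ell_{i+1}=\ell_i+2\kappa_i+2$.
\end{enumerate}

We must show that $\kappa_i$ exists, and it suffices to prove $\mu_{h_{i-1}}(\ell_i)\ge\gamma$. Consider the profile $h_{i-1}v^{(m)}$ with $v=z_{\ell_i}/2\ge z_0$. No valuation in it exceeds $v$. Take an earlier block $j<i$ and put $D=\ell_i-\ell_j$. By (c),
\[
D\ge2\kappa_j+2(i-j)>\kappa_j .
\]
The maximality of $\kappa_j$ thus gives $\mu_{h_{j-1}}(\ell_i)<\gamma2^{D/2}$. By~\eqref{eq:mass} with $h=h_{j-1}$ and $z=z_{\ell_i}$, block $j$ has total winning probability at most $2\gamma2^{D/2}$. Its valuation is $2v\cdot2^{\kappa_j-D}$. Its contribution to welfare is therefore at most
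\[
4\gamma v\,2^{\kappa_j-D/2}\le4\gamma v\,2^{-(i-j)} .
\]
All earlier blocks together contribute at most $4\gamma v$. By~\eqref{eq:mass} with $h=h_{i-1}$, the last $m$ buyers contribute at most $2v\,\mu_{h_{i-1}}(\ell_i)$. Every other buyer has valuation $0$. Comparing with~\eqref{eq:need} gives $\mu_{h_{i-1}}(\ell_i)\ge\gamma$, as required.

\smallskip\noindent\textbf{(3) Adding up.}
The construction stops after some number $I\le J$ of rounds, with $\ell_{I+1}>J$. Hence $\sum_{i\le I}(2\kappa_i+2)\ge J$. Every integer $\kappa\ge0$ satisfies $2^{\kappa/2}\ge(2\kappa+2)/3$. By~\eqref{eq:gain} and (a),
\[
2\ge\phi(h_0)-\phi(h_I)\ge\gamma\sum_{i\le I}2^{\kappa_i/2}-J2^{J+1}\eta\ge\frac{\gamma J}{3}-J2^{J+1}\eta .
\]
As $\eta>0$ was arbitrary, $\gamma\le6/J$, which means $\epsilon\ge mJ/72$.

An $(\epsilon,0)$-efficient mechanism is $(\epsilon,m\delta)$-efficient for every $\delta>0$, so the last statement follows by letting $\delta\to0$. \qed
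\end{proof}

\begin{remark}
Two natural assumptions do not weaken Theorem~\ref{thm:open}. The first is that the seller has at least $m$ neighbors, as required for MUPDM. Add to every network in the proof a fixed set of further neighbors of $s$, with valuation $0$ and no ties. They pay at most $0$ and add no welfare, so the mechanism induced on the other buyers has the same properties.

The second is that all names come from a known finite pool, provided the pool is large enough in terms of $m$, $\epsilon$ and $\delta$. IR and WBB confine every payment to $[-m,1]$, and each requirement is a closed condition on finitely many outputs. If mechanisms with ratio $\epsilon$ existed for all finite pools, Tychonoff's theorem would give one for the infinite pool.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

We have determined the order of the best welfare ratio of IR and WBB mechanisms that resist connected equal-value cartels. If the seller knows the set of buyers, the worst-case ratio is $\Theta(\sqrt{\log(1/\delta)})$, and PLM attains it by letting the probability of a sale grow with the highest bid. If cartels can exclude rivals without being noticed, the ratio is $\Theta(m\log(1/\delta))$, and one item at a random posted price is as good as anything else up to a constant.

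Three questions remain. First, our lower bounds use large cartels, and we do not know the best ratio when cartels have bounded size, even size two. Second, Theorem~\ref{thm:closed} says little about a known network such as a path, where almost every buyer is a cut vertex. Third, our constants are not optimized. The bound $10k$ improves on $\ln(1/\delta)$ only for extremely small $\delta$, so the exact trade-off for moderate $\delta$ is still open.

\end{document}
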